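# Coset Circuits Are the Global Minima of a ReLU Network on the Symmetric Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the global minima of a two-layer ReLU network trained with cross-entropy and weight decay to multiply permutations of $n$ points. The result holds for all sufficiently large $n$, every width of at least $n^4$, and every strength of weight decay. At a global minimum, each neuron is exactly constant on the cosets of a point stabilizer or of the alternating group, and its input weights take equally spaced values. The logits are a combination of only two irreducible characters. This proves that the coset circuits found by reverse engineering are forced by the training objective. With the square activation used in earlier theory, we show that they are not forced.

## 1 Introduction

Multiplication in the symmetric group $S_n$ is a standard test of whether the algorithm inside a trained network can be identified. Chughtai et al. (2023) found that the logits are combinations of a few irreducible characters, and argued that the network multiplies representation matrices. Stander et al. (2024) studied the same task and found neurons that test membership in cosets of subgroups. McCracken et al. (2025) conjectured that coset circuits, exact or approximate, are universal in group multiplication. It has remained open why training should produce cosets, and which subgroups and characters it should select.

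We answer these questions for the global minima of the following objective, where $G=S_n$:

$$
L(\theta)=\underbrace{\mathbb E_{a,b\in G}\log\sum_{c\in G}\exp\big(f(a,b)_c-f(a,b)_{ab}\big)}_{\text{cross-entropy}}+\underbrace{\lambda\sum_{k=1}^m\|\theta_k\|^2}_{\text{weight decay}},\qquad
f(a,b)_c=\sum_{k=1}^m[u_k(a)+v_k(b)]_+\,w_k(c). \tag{1}
$$

This is a fully connected ReLU network on one-hot inputs. A neuron $\theta_k=(u_k,v_k,w_k)$ consists of three arbitrary real functions on $G$, and $\|\theta_k\|^2=\|u_k\|^2+\|v_k\|^2+\|w_k\|^2$. We normalize $\|u\|^2=\mathbb E_a u(a)^2$, so the penalty is ordinary weight decay with coefficient $\lambda/n!$.

The result has three limitations. It concerns global minima on the full multiplication table, not training dynamics. The network has no separate embedding layer. It also requires $n\ge n_0$ for an absolute constant that we have not computed, so it does not cover the sizes $n=5,6$ used in experiments.

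Our main theorem gives the form of every neuron, and gives the logits up to two scalars that solve an explicit convex problem. It has the following consequences.

1. Weight decay forces exact coset circuits.
   - Only the point stabilizers and the alternating group occur.
2. The character and coset descriptions hold together.
   - The logits contain only the standard and sign characters, and each neuron tests a single coset.
3. There are three regimes, with explicit boundaries.
   - As $\lambda$ decreases, the network learns nothing, then only the parity of $ab$, then the whole product.
4. The activation matters.
   - With the square activation, there are maximum-margin networks whose input weights have no coset structure.

**Organization.** Section 2 reviews earlier work. Section 3 finds the best single neuron, and Section 4 solves the full network. Section 5 discusses consequences. Complete proofs are in Appendix A.

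**Notation.** The product $ab$ means $a\circ b$, and $\mathrm{mv}(t)$ is the number of points moved by $t$. The letter $\rho$ ranges over the irreducible representations of $G$, taken real orthogonal, with dimension $d_\rho$ and character $\chi_\rho$. Four have names: the trivial representation $1$, the sign $\mathrm{sgn}$, the standard representation $\mathrm{std}$ on $\mathbf 1^\perp\subset\mathbb R^n$, and $\mathrm{tw}=\mathrm{std}\otimes\mathrm{sgn}$. Thus $\chi_{\rm std}=n-1-\mathrm{mv}$. We set $\hat F(\rho)=\sqrt{d_\rho}\,\mathbb E_xF(x)\rho(x)$, so that $\|F\|^2=\sum_\rho\|\hat F(\rho)\|^2$. Matrix norms and inner products are Frobenius. Finally,

$$
g_\infty=\frac2{\sqrt3},\qquad g=g_\infty\sqrt{1-n^{-2}},\qquad r=\frac{(n-1)^{3/2}}{g},\qquad \Lambda=4\sqrt2\,\lambda .
$$

## 2 Related Works

The closest theoretical work is Morwani et al. (2024). They study the square activation and maximize the margin under a bound on $\sum_k\|\theta_k\|^3$. Under a condition on the character table, which holds for $S_3,S_4,S_5$, they prove that each neuron lies in one irreducible representation and that all nontrivial representations occur. Their theory does not cover ReLU or ordinary weight decay, and it does not produce cosets. We adopt their device of scoring a neuron against a weighted set of wrong answers.

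The coset circuit itself is due to Stander et al. (2024). Wu et al. (2025) gave a common description of the coset and character interpretations and verified it on trained models. Neither work proves that the circuit is optimal. For cyclic groups, Fourier circuits were identified by Nanda et al. (2023), and their dynamics were analyzed by He et al. (2026).

Several of our tools are standard. Weight decay balances the incoming and outgoing norms of a homogeneous neuron (Neyshabur et al., 2015; Ziyin et al., 2022, Lemma 1). Optimality of a two-layer network can be certified one neuron at a time (Bach, 2017). Convolution loses a factor $\sqrt{d_\rho}$ in the representation $\rho$ (Gowers, 2008). The absolute value is an integral of cut metrics (Deza and Laurent, 1997). The new ingredient is a sharp inequality on $S_n$, Proposition 1, together with its equality cases. Its proof uses a stability theorem of Ellis et al. (2015).

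## 3 A Single Neuron

Let $Q$ be a nonnegative function on $G$ that is constant on conjugacy classes, and write $Q[F]=\sum_tQ(t)F(t)$. The *score* of logits $f$ is

$$
\Psi_Q(f)=\mathbb E_{a,b}\sum_tQ(t)\big(f(a,b)_{ab}-f(a,b)_{abt}\big).
$$

It is the sum of the scores $\Psi_Q(\theta_k)$ of the neurons. This section finds the neurons with the largest score per unit of squared norm. Define

$$
\kappa_\rho=\frac{Q[d_\rho-\chi_\rho]}{d_\rho^{3/2}},\qquad
K=\max\{\kappa_{\rm sgn},\ g\kappa_{\rm std}\}=\max\Big\{Q[1-\mathrm{sgn}],\ \frac{Q[\mathrm{mv}]}r\Big\}.
$$

### 3.1 Reduction to One Function

For $U,V:G\to\mathbb R$, let $F_y=\mathbb 1[U>y]$ and $F'_y=\mathbb 1[V>y]$. For $\rho\ne1$, define

$$
D_{U,V}(c)=\mathbb E_x|U(x)-V(xc)|,\qquad M_\rho(U,V)=2\int_{\mathbb R}\hat F_y(\rho)^T\hat F'_y(\rho)\,dy .
$$

Write $N_\rho(U)=\|M_\rho(U,U)\|$ and $J(U)^2=\sum_{\rho\neq1}\kappa_\rho^2N_\rho(U)^2$. Let $(\Delta w)(c)=\sum_tQ(t)(w(c)-w(ct))$.

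**Lemma 1.** *For all $U,V$,*

$$
D_{U,V}(c)=\mathbb E_{x,x'}|U(x)-V(x')|-\sum_{\rho\ne1}\langle M_\rho(U,V),\rho(c)\rangle. \tag{2}
$$

*For a neuron $(u,v,w)$, put $U(x)=u(x^{-1})$ and $V=-v$. Its score is $\frac12\langle\Delta D_{U,V},w\rangle$, and*

$$
\|\Delta D_{U,V}\|^2=\sum_{\rho\ne1}\kappa_\rho^2\|M_\rho(U,V)\|^2\le J(U)J(V). \tag{3}
$$

*Proof Sketch.* The linear part of the ReLU has score zero. The absolute value is an integral over level sets, and each level contributes a convolution. $\square$

It therefore suffices to maximize $J(U)$. The next lemma removes the dependence on $Q$. We call $\rho$ *large* if $\rho\notin\{1,\mathrm{sgn},\mathrm{std},\mathrm{tw}\}$.

**Lemma 2.** *For $n\ge n_0$ and every $Q$, we have $\kappa_{\rm tw}^2\le\frac45K^2$, and $\kappa_\rho\le K/2$ for every large $\rho$.*

### 3.2 Main Result

A *ruler* is a bijection $\varphi$ from $\{1,\dots,n\}$ onto the $n$ equally spaced numbers with mean $0$ and mean square $1$.

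**Proposition 1.** *Let $n\ge n_0$, $\mathbb EU=0$ and $\|U\|=1$. Then*

$$
B(U):=N_{\rm sgn}^2+\frac{N_{\rm std}^2}{g^2}+\frac45N_{\rm tw}^2+\frac14\sum_{\rho\ \rm large}N_\rho^2\le1 .
$$

*Equality holds if and only if $U=\pm\mathrm{sgn}$, or $U(x)=\varphi(x(i))$ for a point $i$ and a ruler $\varphi$.*

*Proof Sketch.* The traces of the matrices $M_\rho(U,U)$ sum to $\mathbb E|U(x)-U(x')|\le g_\infty$. A ruler comes within $O(n^{-2})$ of this bound, and this forces any competitor other than $\pm\mathrm{sgn}$ to depend almost only on one value $x(i)$. Variation of size $\eta$ inside the cosets then gains at most $\eta/n$ and loses about $\eta$. Hence $\eta=0$. $\square$

**Definition 1.** Let $s>0$. A *stabilizer neuron* has the form

$$
u(a)=s\,\varphi(a^{-1}(i)),\qquad v(b)=-s\,\varphi(b(j)),\qquad w(c)=s\sqrt{\tfrac2{n-1}}\,\big(1-n\mathbb 1[c(j)=i]\big)
$$

for points $i,j$ and a ruler $\varphi$. A *sign neuron* has the form

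$$
u=s\epsilon\,\mathrm{sgn},\qquad v=s\epsilon'\,\mathrm{sgn},\qquad w=\sqrt2\,s\epsilon\epsilon'\,\mathrm{sgn},\qquad \epsilon,\epsilon'\in\{\pm1\}.
$$

The preactivation of a stabilizer neuron is zero exactly when $ab$ lies in the coset $\{c:c(j)=i\}$. When the neuron fires, the product lies outside this coset, and the neuron lowers the logits of the coset.

**Theorem 1.** *Let $n\ge n_0$ and $K>0$. Every neuron satisfies*

$$
\Psi_Q(\theta_k)\le\frac K{4\sqrt2}\|\theta_k\|^2 .
$$

*A nonzero neuron that attains equality is a stabilizer neuron or a sign neuron. For every $Q$, the scores of these two kinds are, respectively,*

$$
\frac{Q[\mathrm{mv}]}{4\sqrt2\,r}\|\theta_k\|^2\qquad\text{and}\qquad\frac{Q[1-\mathrm{sgn}]}{4\sqrt2}\|\theta_k\|^2. \tag{4}
$$

The list of possible maximizers does not depend on $Q$. This is what lets us treat every value of $\lambda$ at once.

## 4 Exact Solution for the Full Network

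### 4.1 General Solution

The two kinds of neurons can be assembled into characters.

**Proposition 2.** *For all $\alpha,\beta\ge0$, there is a network of at most $n^4$ stabilizer and sign neurons, with total squared norm $4\sqrt2(r\alpha+\beta)$, whose logits are*

$$
f_{\alpha,\beta}(a,b)_c=\alpha\,\chi_{\rm std}\big((ab)^{-1}c\big)+\beta\,\mathrm{sgn}\big((ab)^{-1}c\big).
$$

The objective value of this network is

$$
\Phi(\alpha,\beta)=\log\sum_{t\in G}\exp\big(-\alpha\,\mathrm{mv}(t)-\beta(1-\mathrm{sgn}\,t)\big)+\Lambda(r\alpha+\beta).
$$

**Theorem 2.** *Let $n\ge n_0$, $m\ge n^4$ and $\lambda>0$. Then $\Phi$ has a unique minimizer $(\alpha_*,\beta_*)$ on $[0,\infty)^2$, and $\min L=\Phi(\alpha_*,\beta_*)$. At every global minimum of Eq. (1):*

1. *every nonzero neuron is a stabilizer neuron or a sign neuron;*
2. *the logits equal $f_{\alpha_*,\beta_*}$;*
3. *the two kinds have total squared norms $4\sqrt2\,r\alpha_*$ and $4\sqrt2\,\beta_*$, respectively.*

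*Proof Sketch.* Take $Q$ to be the softmax distribution of $f_{\alpha_*,\beta_*}$. Optimality of the two scalars gives $K\le\Lambda$. By Theorem 1, no neuron can then lower the linearized cross-entropy by more than its penalty. $\square$

### 4.2 Which Neurons Are Present?

**Proposition 3.** *In the setting of Theorem 2:*

1. *if $\Lambda\ge1$, the only global minimum is $\theta=0$;*
2. *if $g/\sqrt{n-1}\le\Lambda<1$, then $\alpha_*=0$ and $\beta_*=\frac12\log(2/\Lambda-1)$;*
3. *if $\Lambda<g/\sqrt{n-1}$, then $\alpha_*,\beta_*>0$, and every product is predicted correctly.*

As $\lambda\to0$, the normalized margin of the global minima tends to the maximum margin (Wei et al., 2019). That problem has a closed-form solution. The *margin* of a network is the minimum of $f(a,b)_{ab}-f(a,b)_c$ over all $a,b$ and $c\ne ab$.

**Theorem 3.** *Let $n\ge n_0$ and $m\ge n^4$. Among networks with margin at least $1$,*

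$$
\min\sum_k\|\theta_k\|^2=\frac{2\sqrt2}3\left(1+\frac{\sqrt3\,n(n-1)}{\sqrt{n+1}}\right).
$$

*In every minimizer, each nonzero neuron is a stabilizer neuron or a sign neuron, and both kinds occur.*

## 5 Implications

**Characters and cosets.** Theorem 2 gives logits of the form reported by Chughtai et al. (2023) and neurons of the form reported by Stander et al. (2024). The standard character arises as a sum of coset tests. For global minima of Eq. (1) on large symmetric groups, this proves the conjecture of McCracken et al. (2025) with exact cosets.

**Few representations.** The number of irreducible representations of $S_n$ is $\exp(\Theta(\sqrt n))$, but the optimal logits use at most two. The required width $n^4$ is polylogarithmic in the number of classes. The finding of Morwani et al. (2024) that all representations occur is specific to small symmetric groups, even in their own setting.

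**Proposition 4.** *Replace the ReLU by the square, and let $n\ge n_0$ and $m\ge2(n-1)^3$. Minimize $\sum_k\|\theta_k\|^3$ subject to margin at least $1$. In every minimizer, the Fourier transforms of each nonzero neuron are supported on $\mathrm{std}$ alone or on $\mathrm{tw}$ alone. Moreover, there is a minimizer in which every nonzero $u_k$ and $v_k$ is injective on $G$.*

**The role of the activation.** An injective function is not constant on the cosets of any nontrivial subgroup. The square activation therefore selects representations but leaves the basis free. The ReLU acts through the level sets of the weights, and it rewards weights whose level sets all lie in one representation. This stronger requirement produces cosets.

**Small degrees.** Some restriction on $n$ is necessary. The outer automorphism of $S_6$ maps global minima to global minima and does not preserve $\chi_{\rm std}$. Theorem 2 is therefore false for $n=6$ and small $\lambda$.

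## 6 Conclusion

We solved the training objective of a two-layer ReLU network on large symmetric groups, at every strength of weight decay and at maximum margin. The solutions consist of coset circuits for the point stabilizers and the alternating group. It remains open to find the smallest valid $n_0$, to treat other groups and deeper networks, and to decide whether gradient descent reaches these minima.

## Appendix A. Proofs

Besides textbook representation theory, we use two published results.

**Fact 1** (Rasala, 1977; see also Ellis et al., 2011). For each fixed $j$ there is $c_j>0$ such that, for all large $n$, the following holds. If the first row and the first column of the Young diagram of $\rho$ both have length at most $n-j$, then $d_\rho\ge c_jn^j$.

**Fact 2** (Ellis et al., 2015, main theorem, in qualitative form). Let $F_n:S_n\to\{0,1\}$ along a sequence $n\to\infty$. Suppose that $\mathbb EF_n$ stays bounded away from $0$ and $1$, and that $\sum_{\rho\ne1,\rm std}\|\hat F_n(\rho)\|^2\to0$. Then $F_n$ agrees, outside an $o(1)$ fraction of $S_n$, with a function of the form $\mathbb 1[x(i)\in S]$ or $\mathbb 1[x^{-1}(j)\in S]$, where $S\subseteq\{1,\dots,n\}$.

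Throughout, $n$ is large. In particular, $1<g<g_\infty$ and $r>n$.

### A.1 Proof of Lemma 1

We have $|U(x)-V(x')|=\int(F_y(x)-F'_y(x'))^2dy$. The function $x\mapsto F'_y(xc)$ has Fourier transform $\hat F'_y(\rho)\rho(c)^T$. Parseval's identity gives

$$
\mathbb E_xF_y(x)F'_y(xc)=\mathbb EF_y\,\mathbb EF'_y+\sum_{\rho\ne1}\langle\hat F_y(\rho)^T\hat F'_y(\rho),\rho(c)\rangle .
$$

Expanding the square and integrating over $y$ proves (2).

The score of the neuron is $\mathbb E\,[u(a)+v(b)]_+(\Delta w)(ab)$. Write $[z]_+=(z+|z|)/2$. The function $\Delta w$ has mean zero, and $ab$ is independent of each of $a$ and $b$ separately. Hence the linear part contributes zero. With $x=a^{-1}$ and $c=ab$, we have $u(a)+v(b)=U(x)-V(xc)$. The score is therefore $\frac12\langle D_{U,V},\Delta w\rangle$.

By Schur's lemma, $\Delta$ multiplies the Fourier coefficient at $\rho$ by $\sqrt{d_\rho}\,\kappa_\rho\ge0$. In particular, $\Delta$ is self-adjoint. By (2), $\hat D_{U,V}(\rho)=-M_\rho(U,V)/\sqrt{d_\rho}$ for $\rho\neq1$. This gives the equality in (3).

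The integral defining $M_\rho$ is a finite sum with positive weights. Stacking its terms gives matrices $X,Y$ with $M_\rho(U,V)=X^TY$, $M_\rho(U,U)=X^TX$ and $M_\rho(V,V)=Y^TY$. Thus

$$
\|M_\rho(U,V)\|^2=\langle XX^T,YY^T\rangle\le N_\rho(U)N_\rho(V).
$$

Cauchy–Schwarz over $\rho$ completes the proof. $\square$

### A.2 Proof of Lemma 2

Put $\delta_\rho(t)=(d_\rho-\chi_\rho(t))/d_\rho^{3/2}$, so that $\kappa_\rho=Q[\delta_\rho]$ and $\delta_{\rm std}=\mathrm{mv}/(n-1)^{3/2}$. Checking even and odd $t$ separately, and using $\chi_\rho\le d_\rho$, gives

$$
\delta_{\rho\otimes\rm sgn}\le\delta_\rho+\delta_{\rm sgn}/\sqrt{d_\rho}. \tag{5}
$$

Hence $\kappa_{\rm tw}\le K(1/g+1/\sqrt{n-1})$. The square of the last factor tends to $3/4$, which proves the first claim.

Let $\rho$ be large, and let $n-j$ be the larger of the lengths of its first row and first column. Then $j\ge2$.

If $j\ge4$, Fact 1 gives $\delta_\rho(t)\le2/\sqrt{d_\rho}=O(n^{-2})$. Since $\mathrm{mv}(t)\ge2$ off the identity, $\delta_\rho=O(n^{-1/2})\,\delta_{\rm std}$.

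Suppose that $j\in\{2,3\}$ and the first row has length $n-j$. By Young's rule, $\rho$ occurs in the permutation representation on ordered $j$-tuples of distinct points. The quantity $d-\chi(t)$ is nonnegative and additive over constituents. So $d_\rho-\chi_\rho(t)$ is at most the number of tuples moved by $t$, which is at most $jn^{j-1}\mathrm{mv}(t)$. By Fact 1,

$$
\delta_\rho=O(n^{-1-j/2})\,\mathrm{mv}=O(n^{-1/2})\,\delta_{\rm std}.
$$

The transposed diagrams are covered by (5). In all cases $\kappa_\rho=O(n^{-1/2})K$, uniformly in $\rho$ and $Q$. $\square$

### A.3 Proof of Proposition 1

Write $D=D_{U,U}$, $M_\rho=M_\rho(U,U)\succeq0$ and $T_\rho=\operatorname{tr}M_\rho\ge N_\rho$. Let $\Gamma=\mathbb E_{x,x'}|U(x)-U(x')|$. Since $D$ vanishes at the identity, (2) gives

$$
\sum_{\rho\ne1}T_\rho=\Gamma,\qquad D(c)=\sum_{\rho\ne1}\langle M_\rho,I-\rho(c)\rangle. \tag{6}
$$

The definition of $D$ also gives $D(c^{-1})=D(c)$ and $D(cc')\le D(c)+D(c')$.

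**Step 0: bounds on the mean difference.** Let $q$ be the quantile function of $U$ on $(0,1)$. Then $\|q\|=1$ and $\Gamma=\int2(2\omega-1)q(\omega)\,d\omega$. Cauchy–Schwarz gives the classical bound $\Gamma\le g_\infty$ (see Glasser, 1962).

Let $\mu=\int\operatorname{sign}(2\omega-1)q(\omega)\,d\omega\le1$. This is the mean distance from $U$ to a median. The function $2(2\omega-1)-\operatorname{sign}(2\omega-1)$ is orthogonal to $\operatorname{sign}(2\omega-1)$ and has squared norm $1/3$. Therefore

$$
\Gamma\le\mu+\sqrt{(1-\mu^2)/3}. \tag{7}
$$

For $X\in\mathbb R^n$ with increasing rearrangement $X_{(l)}$, Cauchy–Schwarz also gives

$$
\frac1{n^2}\sum_{l,l'}|X_l-X_{l'}|=\frac2{n^2}\sum_l(2l-n-1)X_{(l)}\le g\Big(\frac1n\sum_lX_l^2\Big)^{1/2}. \tag{8}
$$

Equality holds exactly when $X$ is a nonnegative multiple of a ruler.

If $U$ depends only on $x(i)$, then only $M_{\rm std}$ is nonzero, and it has rank one. Thus $B(U)=\Gamma^2/g^2$. By (8), this is at most $1$, with equality exactly for rulers. Also $B(\pm\mathrm{sgn})=1$.

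It remains to show that, for large $n$, the condition $B(U)\ge1$ forces $U=\pm\mathrm{sgn}$ or forces $U$ to depend on a single $x(i)$. Suppose there are counterexamples along a sequence $n\to\infty$. All asymptotic notation below refers to this sequence.

**Step 1: one direction carries almost all of $\Gamma$.** Put $\xi=T_{\rm sgn}+\frac{n-2}{n-1}T_{\rm tw}$. Average (6) over all transpositions $\tau$. Every term is nonnegative, and $\chi_{\rm tw}(\tau)=3-n$, so $\mathbb E_\tau D(\tau)\ge2\xi$. The triangle inequality through a median gives $D\le2\mu$. Hence $\xi\le\mu$.

For large $n$, we have $N_{\rm sgn}^2+\frac45N_{\rm tw}^2\le\xi^2$, strictly unless $T_{\rm tw}=0$. The remaining traces sum to at most $\Gamma-\xi$, and $1/4\le1/g^2$. Thus

$$
1\le B(U)\le\xi^2+(\Gamma-\xi)^2/g^2. \tag{9}
$$

Suppose that $\xi\ge\sqrt3/2$. The right side of (7) is decreasing in $\mu$ on $[\sqrt3/2,1]$, so $(\Gamma-\xi)^2\le(1-\xi^2)/3$. Then (9) forces $\xi=\Gamma=1$ and $T_{\rm tw}=0$. Only $M_{\rm sgn}$ is nonzero, so every level set of $U$ depends only on the sign. This gives $U=\pm\mathrm{sgn}$, which is not a counterexample.

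Hence $\xi<\sqrt3/2$. The convex function $\xi^2+(g_\infty-\xi)^2/g^2$ is at most $1+2n^{-2}$ at $0$ and at most $5/6$ at $\sqrt3/2$. By (9), $\xi=O(n^{-2})$.

Put $\zeta=g_\infty-N_{\rm std}\in[0,g_\infty]$. The traces of the large representations sum to at most $\zeta$. Therefore

$$
1-O(n^{-4})\le(g_\infty-\zeta)^2/g^2+\zeta^2/4 .
$$

The right side is convex in $\zeta$. It is at most $1+2n^{-2}$ at $0$ and equals $1/3$ at $g_\infty$. So $\zeta=O(n^{-2})$.

From now on, $M=M_{\rm std}$, and $cz$ denotes the permutation action on $z\in\mathbf 1^\perp$. Let $\nu$ be the top eigenvalue of $M$, with unit eigenvector $z$. Since $N_{\rm std}^2\le\nu T_{\rm std}\le\nu g_\infty$,

$$
g_\infty-O(n^{-2})\le\nu\le\Gamma\le g_\infty. \tag{10}
$$

After $\nu zz^T$ is removed, the matrices in (6) are positive semidefinite with total trace $\Gamma-\nu$. Hence, uniformly in $c$,

$$
D(c)=\frac\nu2\|z-cz\|^2+O(n^{-2}). \tag{11}
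$$

**Step 2: $z$ has one dominant coordinate.** By (10), the unit vectors $q$ and $\sqrt3(2\omega-1)$ have inner product $\Gamma/g_\infty\to1$. So the law of $U$ converges to the uniform law on $[-\sqrt3,\sqrt3]$, and its distribution function converges uniformly. Define

$$
R(y)=\operatorname{Var}F_y-\|\hat F_y(\mathrm{std})z\|^2=\sum_{\rho\ne1,\rm std}\|\hat F_y(\rho)\|^2+\|\hat F_y(\mathrm{std})(I-zz^T)\|^2 .
$$

Then $2\int R=\Gamma-\nu=O(n^{-2})$. We can therefore choose $y_1$ within $1/n$ of $0$, and $y_2$ within $1/n$ of $\sqrt3/2$, with $R(y_1),R(y_2)=O(1/n)$. The two level sets have densities tending to $1/2$ and $1/4$, and Fact 2 applies to both.

The approximating function in Fact 2 has a rank-one Fourier coefficient at $\mathrm{std}$. Its squared norm is the variance of that function, which is bounded below. Its row space is spanned by the centered indicator of $\{i\}$ for the form $\mathbb 1[x(i)\in S]$, and by the centered indicator of $S$ for the form $\mathbb 1[x^{-1}(j)\in S]$. Since $R(y_1),R(y_2)\to0$, the vector $z$ is within $o(1)$ of this row space at both levels.

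The two levels cannot both have the second form, because indicators of densities $1/2+o(1)$ and $1/4+o(1)$ have correlation at most $1/\sqrt3+o(1)$ in absolute value. So, after possibly changing the sign of $z$, there is a point $i$ such that

$$
\|z-\bar e\|=o(1),\qquad\bar e=\sqrt{\tfrac n{n-1}}\,\big(e_i-\tfrac1n\mathbf 1\big).
$$

In particular, $z_i=1-o(1)$ and $\max_{j\ne i}|z_j|=o(1)$.

**Step 3: the other coordinates are nearly equal.** Take distinct $j,k\ne i$ with $z_j\ge z_k$, and put $\tau=(i\,j)$ and $\tau'=(j\,k)$. Expanding $\|z-\tau\tau'z\|^2=\|\tau z-\tau'z\|^2$ gives

$$
\|z-\tau\tau'z\|^2=\|z-\tau z\|^2+\|z-\tau'z\|^2+2(z_i-z_j)(z_j-z_k).
$$

Since $D(\tau\tau')\le D(\tau)+D(\tau')$, Eq. (11) implies $z_j-z_k=O(n^{-2})$.

For any vector in $\mathbf 1^\perp$, the component orthogonal to $\bar e$ is obtained by zeroing coordinate $i$ and centering the others. Hence $1-\langle z,\bar e\rangle^2=O(n^{-3})$, and

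$$
0\le\eta:=\Gamma-\bar e^TM\bar e\le\Gamma-\nu\langle z,\bar e\rangle^2=O(n^{-2}). \tag{12}
$$

**Step 4: $\eta=0$.** Let $H$ be the stabilizer of $i$. By Frobenius reciprocity, the only nontrivial irreducible representation with $H$-fixed vectors is $\mathrm{std}$. There, averaging over $H$ is the projection $\bar e\bar e^T$. By (6),

$$
\mathbb E_{h\in H}D(h)=\eta. \tag{13}
$$

Let $X_1,\dots,X_n$ be independent, where $X_l$ has the law of $U(x)$ given $x(i)=l$. Two independent uniform permutations lie in the same coset $xH$ with probability $1/n$. In that event, their mean difference is $\eta$, by (13). Using (8) and Jensen's inequality,

$$
\Gamma=\frac\eta n+\mathbb E\,\frac1{n^2}\sum_{l\ne l'}|X_l-X_{l'}|\le\frac\eta n+g .
$$

Thus $0\le\bar e^TM\bar e\le g-\eta/2$.

Next we bound the off-diagonal block of $M$. Averaging $D(h)\le D(hh')+D(h'^{-1})$ over $h'\in H$ shows that $D\le2\eta$ on $H$. By (6), the mean of $D$ over $\{c:c(i)=j\}$ is

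$$
\Gamma-\sqrt{\tfrac n{n-1}}\,(M\bar e)_j .
$$

For distinct $j,k\ne i$, left multiplication by $(j\,k)\in H$ maps this coset to $\{c:c(i)=k\}$, and it changes $D$ by at most $2\eta$. The numbers $(M\bar e)_j$ with $j\ne i$ therefore lie in an interval of length $2\eta$. So the component of $M\bar e$ orthogonal to $\bar e$ has squared norm at most $(n-1)\eta^2$.

The block of $M$ on $\bar e^\perp$ and the matrices $M_\rho$ with $\rho\ne\mathrm{std}$ are positive semidefinite with total trace $\eta$. Their squared norms sum to at most $\eta^2$. All coefficients in $B$ are at most $1$, so

$$
1\le B(U)\le\Big(1-\frac\eta{2g}\Big)^2+2n\eta^2\le1-\frac\eta g+(2n+1)\eta^2 .
$$

By (12), this forces $\eta=0$ for large $n$. Then (13) says that $U$ depends only on $x(i)$, a contradiction. $\square$

### A.4 Proof of Theorem 1

The quantity $J(U)$ is unchanged by adding a constant to $U$, and it scales linearly with positive multiples of $U$. Lemma 2 and Proposition 1 therefore give $J(U)\le K\operatorname{sd}(U)$, where $\operatorname{sd}$ is the standard deviation. By Lemma 1,

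$$
2\Psi_Q(\theta_k)\le\|\Delta D_{U,V}\|\,\|w\|\le K\sqrt{\operatorname{sd}(U)\operatorname{sd}(V)}\,\|w\|\le K\sqrt{\tfrac{\|u\|^2+\|v\|^2}2}\,\|w\|\le\frac K{2\sqrt2}\|\theta_k\|^2 .
$$

Suppose that equality holds and $\theta_k\ne0$. Then $U$ and $V$ have mean zero and a common norm $s>0$, and $\|w\|=\sqrt2s$. The function $w$ is a positive multiple of $\Delta D_{U,V}$. Moreover, $\|\Delta D_{U,V}\|=J(U)=J(V)=Ks$, so $U/s$ and $V/s$ are equality cases of Proposition 1. They are of the same kind, since otherwise every $M_\rho(U,V)$ vanishes.

If $u=s\epsilon\,\mathrm{sgn}$ and $v=s\epsilon'\,\mathrm{sgn}$, then $D_{U,V}=s(1+\epsilon\epsilon'\,\mathrm{sgn})$. This gives a sign neuron.

Otherwise, $U(x)=s\varphi(x(i))$ and $V(x)=s\varphi'(x(j))$ for rulers $\varphi,\varphi'$. Put $A=\frac1n\sum_l|\varphi(l)-\varphi'(l)|\le2$. The function $D_{U,V}$ equals $sA$ on $\{c:c(j)=i\}$, is constant elsewhere, and has mean $sg$. Hence

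$$
D_{U,V}(c)=sg+\frac{s(g-A)}{n-1}\big(1-n\mathbb 1[c(j)=i]\big),\qquad\|\Delta D_{U,V}\|=s\kappa_{\rm std}|g-A| .
$$

This norm must equal $J(U)=s\kappa_{\rm std}g>0$. Since $A\le2<2g$, we get $A=0$. So $\varphi'=\varphi$, and the neuron is a stabilizer neuron.

For any $Q$, these expressions for $D_{U,V}$ give the score $g\kappa_{\rm std}s^2/\sqrt2$ for a stabilizer neuron and $\kappa_{\rm sgn}s^2/\sqrt2$ for a sign neuron. Both kinds have squared norm $4s^2$, which proves (4). $\square$

### A.5 Proof of Proposition 2

For $l\ne l'$, the mean of $[\varphi(l)-\varphi(l')]_+$ over all rulers is $ng/(2(n-1))$. By Carathéodory's theorem, some probability distribution $p$ on at most $n(n-1)+1$ rulers has the same means for all $l\ne l'$.

For each pair $(i,j)$ and each of these rulers, take the stabilizer neuron with $s^2=\sqrt2\,r\alpha\,p(\varphi)/n^2$. The neurons of the pair $(i,j)$ together output

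$$
\frac\alpha n\,\mathbb 1[ab(j)\ne i]\,\big(1-n\mathbb 1[c(j)=i]\big).
$$

Summing over $i,j$ gives $\alpha\big(n-1-\mathrm{mv}((ab)^{-1}c)\big)$. The total squared norm is $4\sqrt2\,r\alpha$.

The four sign neurons with $s^2=\beta/(2\sqrt2)$ together output $\beta\,\mathrm{sgn}(a)\,\mathrm{sgn}(b)\,\mathrm{sgn}(c)$. Their total squared norm is $4\sqrt2\,\beta$. The width is at most $n^2(n^2-n+1)+4\le n^4$. $\square$

### A.6 Proof of Theorem 2

The Hessian of $\Phi$ is the covariance of $(\mathrm{mv},1-\mathrm{sgn})$ under a distribution of full support. This pair takes the non-collinear values $(0,0)$, $(2,2)$ and $(3,0)$, so $\Phi$ is strictly convex. Also $\Phi\ge\Lambda(r\alpha+\beta)$. Hence the minimizer on the quadrant exists and is unique.

Let $P$ be the probability distribution proportional to $\exp(-\alpha_*\mathrm{mv}-\beta_*(1-\mathrm{sgn}))$. The optimality conditions are

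$$
P[\mathrm{mv}]\le\Lambda r,\qquad P[1-\mathrm{sgn}]\le\Lambda, \tag{14}
$$

with equality in the first if $\alpha_*>0$, and in the second if $\beta_*>0$. It follows that $\Phi(\alpha_*,\beta_*)$ equals the entropy $\operatorname{Ent}(P)$. It also follows that $0<K\le\Lambda$ for $Q=P$.

For any vector $Z$, Gibbs' inequality gives $\log\sum_t\exp Z_t\ge P[Z]+\operatorname{Ent}(P)$. Equality holds exactly when $Z-\log P$ is constant. Apply this to $Z_t=f(a,b)_{abt}-f(a,b)_{ab}$, and then apply Theorem 1:

$$
L(\theta)\ge\operatorname{Ent}(P)+\sum_k\big(\lambda\|\theta_k\|^2-\Psi_P(\theta_k)\big)\ge\operatorname{Ent}(P).
$$

The network of Proposition 2 attains this value. Both inequalities are therefore tight at every global minimum.

Tightness of the second inequality gives claim 1, by Theorem 1. Tightness of the first shows that $f-f_{\alpha_*,\beta_*}$ does not depend on $c$. Both terms have mean zero in $c$, so claim 2 follows.

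Let $W_1$ and $W_2$ be the total squared norms of the stabilizer and sign neurons. By (4), for every $Q$,

$$
\alpha_*Q[\mathrm{mv}]+\beta_*Q[1-\mathrm{sgn}]=\Psi_Q(f)=\frac{W_1Q[\mathrm{mv}]/r+W_2Q[1-\mathrm{sgn}]}{4\sqrt2}.
$$

Taking $Q$ uniform on the $3$-cycles, and then on the transpositions, proves claim 3. $\square$

### A.7 Proof of Proposition 3

When $\alpha=0$, the distribution $P$ lies in the span of $1$ and $\mathrm{sgn}$. Then $P[\mathrm{mv}]=n-1$ and $P[1-\mathrm{sgn}]=2/(1+\exp2\beta)$. Note that $(n-1)/r=g/\sqrt{n-1}<1$. The conditions (14) are necessary and sufficient, so together with Theorem 2 they give claims 1 and 2. They also give $\alpha_*>0$ in case 3.

Suppose that $\beta_*=0$ in case 3, and put $y=\exp(-\alpha_*)$. By the determinant expansion and the AM–GM inequality,

$$
\sum_t\mathrm{sgn}(t)\,y^{\mathrm{mv}(t)}=\det\big((1-y)I+y\mathbf 1\mathbf 1^T\big)=(1-y)^{n-1}\big(1+(n-1)y\big)\le1 .
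$$

Thus $P[\mathrm{sgn}]\le P(\mathrm{id})$, and

$$
P[1-\mathrm{sgn}]\ge1-P(\mathrm{id})\ge P[\mathrm{mv}]/n=\Lambda r/n>\Lambda .
$$

This contradicts (14), so $\beta_*>0$. Finally, the margin of $f_{\alpha_*,\beta_*}$ is at least $2\alpha_*>0$. $\square$

### A.8 Proof of Theorem 3

The logits $f_{1/3,1/6}$ have margin $1$. Indeed, a transposition gives $2/3+1/3$, and every other nonidentity permutation moves at least three points. Proposition 2 realizes these logits with squared norm $4\sqrt2(r/3+1/6)$, which equals the stated value.

Let $Q$ spread mass $1/2$ uniformly on the transpositions and mass $(r-1)/3$ uniformly on the $3$-cycles. Then $Q[1-\mathrm{sgn}]=1$ and $Q[\mathrm{mv}]=r$, so $K=1$. The total mass is $r/3+1/6$. By Theorem 1, a network with margin at least $1$ satisfies

$$
\frac r3+\frac16\le\Psi_Q(f)\le\frac1{4\sqrt2}\sum_k\|\theta_k\|^2 .
$$

This proves optimality. In a minimizer both inequalities are tight, so Theorem 1 gives the form of the neurons.

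Tightness also shows that the score is exactly $1$ for the uniform distribution on either of the two conjugacy classes. By (4), the total squared norms of the two kinds are $4\sqrt2\,r/3$ and $4\sqrt2/6$. Both are positive. $\square$

### A.9 Proof of Proposition 4

Let $Q$ be uniform on the $3$-cycles, and put $d=n-1$. Then $\kappa_{\rm std}=\kappa_{\rm tw}=\kappa:=3d^{-3/2}$ and $\kappa_1=\kappa_{\rm sgn}=0$. By Lemma 2, every large $\rho$ has $\kappa_\rho\le g\kappa/2<\kappa$.

As in Lemma 1, the terms $u(a)^2$ and $v(b)^2$ have score zero. So the score of a neuron is $2\langle\Delta C,w\rangle$, where $C(c)=\mathbb E_au(a)v(a^{-1}c)$. Since $\hat C(\rho)=\hat u(\rho)\hat v(\rho)/\sqrt{d_\rho}$,

$$
\Psi_Q(\theta_k)\le2\|w\|\Big(\sum_\rho\kappa_\rho^2\|\hat u(\rho)\|^2\|\hat v(\rho)\|^2\Big)^{1/2}\le2\kappa\|u\|\|v\|\|w\|\le\frac{2\kappa}{3^{3/2}}\|\theta_k\|^3 .
$$

The margin is therefore at most $2\kappa\,3^{-3/2}\sum_k\|\theta_k\|^3$. For a nonzero neuron, equality throughout forces $u,v,w$ to be supported on one common representation, either $\mathrm{std}$ or $\mathrm{tw}$.

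To attain the bound, we use the matrix multiplication construction of Morwani et al. (2024) with $\rho=\mathrm{tw}$ alone. Take three orthonormal bases $(x_i),(y_j),(z_l)$ of $\mathbb R^d$. For each $i,j,l$ and each $\epsilon=\pm1$, use the neuron

$$
u(a)=\sqrt d\,x_i^T\rho(a)y_j,\qquad v(b)=\epsilon\sqrt d\,y_j^T\rho(b)z_l,\qquad w(c)=\epsilon\sqrt d\,x_i^T\rho(c)z_l .
$$

There are $2d^3$ neurons, each with $\|\theta_k\|^2=3$. Their logits are $4d^{3/2}\chi_{\rm tw}((ab)^{-1}c)$. The gap $d-\chi_{\rm tw}(t)$ equals $\mathrm{mv}(t)$ for even $t$ and is at least $n-2$ for odd $t$. So the margin is $12d^{3/2}$, which matches the bound. After rescaling, this network is a minimizer, and every minimizer must attain equality neuron by neuron.

The gap is positive for every $t\ne\mathrm{id}$, so $\rho$ is faithful. If the three bases are independent and uniformly random, every $u$ and $v$ above is then injective with probability one. $\square$
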